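\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,times}

\newenvironment{proof}{\noindent {\em Proof}.\ }{\hspace*{\fill}$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Stability Proof for a Saturated\\ Active Magnetic Bearing Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mazenc, de Queiroz, Malisoff, and Gao found a globally stabilizing feedback of
arbitrarily small amplitude, and a control-Lyapunov function, for a
switching-mode model of an active magnetic bearing with positive bias. We prove
their theorem, for the same feedback and the same function, with no case
distinctions. The proof compares the saturation with $r/\sqrt{1+r^{2}}$. It
admits a larger range of gains and, under an explicit gain condition, applies to
every bounded, locally Lipschitz saturation lying between that function and the
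identity.
\end{abstract}

\section{Introduction\label{intro}}

An active magnetic bearing (AMB) holds a rotor in place, without contact, by
means of opposing electromagnets. A constant \textit{bias flux} in the magnets
makes the device easier to control, but it also wastes power. When the bias is
lowered, the force law becomes strongly nonlinear and the voltage limits of the
amplifiers become important. One therefore wants a bounded feedback that makes
the bearing globally asymptotically stable (GAS) for any positive bias.

Tsiotras and Arcak \cite{TA05} obtained such a feedback from Teel's nested
saturations (see \cite{teel}). Mazenc, de Queiroz, Malisoff, and Gao \cite{MQMG}
then used ideas from \textit{forwarding} \cite{MP96} to obtain a feedback that
comes with an explicit global control-Lyapunov function (CLF). Their CLF adds a
cross term to a function of a weak Lyapunov function, as do the general
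constructions in \cite{FP00,MM06}. Their proof analyzes a planar subsystem first
and the full system afterwards, and it separates the saturated from the
unsaturated region three times. We know of no other proof of their theorem.

Here we give a shorter proof. The controller, the coordinates, and the CLF all
belong to \cite{MQMG}. Our contribution is the observation that the CLF is built
on a quantity $1+U$ that satisfies
\[
1+U\;\geq\;\sqrt{1+z_{2}^{2}+z_{3}^{2}}
\]
on the whole state space, because the saturation dominates $r/\sqrt{1+r^{2}}$.
This inequality accounts for both the positivity of the CLF and its decay.
Compared with \cite{MQMG}, (i) the case distinctions and the separate subsystem
analysis disappear, and (ii) one argument covers the hard saturation and the soft
one, for which \cite{MQMG} omits the proof. The function $r/\sqrt{1+r^{2}}$ and
its primitive are familiar ingredients of bounded feedbacks and their Lyapunov
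functions; see for example \cite{MM06,MM09}. We use them only as lower bounds.

Section \ref{model} recalls the model. Section \ref{prelim} contains the new
argument, in the form of a lemma on the triple integrator, and Section \ref{main}
transfers it to the bearing. Section \ref{example} evaluates the constants for
the gains used in \cite{MQMG}, and Section \ref{concl} concludes.

\section{AMB Model and Problem Statement\label{model}}

We use the one degree-of-freedom switching-mode model of \cite{TA05,TW03}, with
coil resistance neglected, in the form studied in \cite{MQMG}:
\begin{equation}
\dot{x}_{1}=x_{2},\qquad
\dot{x}_{2}=\beta_{0}x_{3}+\beta_{1}x_{3}|x_{3}|,\qquad
\dot{x}_{3}=u.  \label{amb}
\end{equation}
The states are the rotor position, the rotor velocity, and the generalized
control flux. The constants $\beta_{0}$ and $\beta_{1}$ are positive, and
$\beta_{0}$ is proportional to the effective bias. For coils with $N$ turns, a
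voltage limit $v_{\max}$ imposes the constraint $|u|\leq v_{\max}/N$.

As in \cite{MQMG}, a CLF is a $C^{1}$, positive definite, radially unbounded
function whose derivative along the system is negative definite under some
feedback. The only external result we need is Lyapunov's theorem
\cite[Theorem 4.2]{khalil}: if a locally Lipschitz vector field vanishes at the
origin and admits a $C^{1}$, positive definite, radially unbounded function with
negative definite derivative, then the origin is GAS. The problem is thus to
exhibit a CLF for (\ref{amb}) whose feedback is locally Lipschitz, vanishes at
the origin, and respects a prescribed bound.

\section{Preliminary Result\label{prelim}}

Throughout, $\sigma:{\mathbb R}\to{\mathbb R}$ is a locally Lipschitz function
and $M$ is a constant such that
\begin{equation}
|\sigma(r)|\leq M\qquad\text{and}\qquad
\frac{1}{\sqrt{1+r^{2}}}\leq\frac{\sigma(r)}{r}\leq 1
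\qquad\text{for all }r\neq 0.  \label{sector}
\end{equation}
In particular, $\sigma(0)=0$ and $\sigma(r)$ has the sign of $r$. The hard
saturation $\sigma(r)=r/\max\{1,|r|\}$ of \cite{MQMG} satisfies (\ref{sector})
with $M=1$, since $1\leq\max\{1,|r|\}\leq\sqrt{1+r^{2}}$. We write
$S(r)=\int_{0}^{r}\sigma(t)\,dt$.

\begin{lemma}
\rm\label{lem}
Assume (\ref{sector}), and let $c_{1},c_{2},\delta>0$ satisfy
\begin{equation}
\kappa:=4c_{1}-\tfrac{3}{4}\delta c_{1}-M\delta>0.  \label{kappa}
\end{equation}
For $\xi\in{\mathbb R}^{3}$, put
\begin{gather}
z_{1}=\delta(c_{1}\xi_{1}+\xi_{2})+\frac{\delta}{c_{1}}\xi_{3},\qquad
z_{2}=c_{1}\xi_{2}+\xi_{3},\qquad z_{3}=\xi_{3},  \label{z}\\
U=\frac{1}{2}z_{3}^{2}+S(z_{2}),\qquad
g=\frac{\delta}{c_{1}}\sigma(z_{1})+4(1+U)\bigl(z_{3}+\sigma(z_{2})\bigr)
-\frac{\delta}{2}(z_{2}+z_{3}),  \label{Ug}\\
V(\xi)=4U+2U^{2}-\frac{\delta}{2}z_{2}z_{3}+S(z_{1}),\qquad
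\mu(\xi)=-c_{1}\sigma(z_{2})-c_{2}\sigma(g).  \label{Vmu}
\end{gather}
Then $V$ is $C^{1}$, positive definite, and radially unbounded. Along
\begin{equation}
\dot{\xi}_{1}=\xi_{2},\qquad\dot{\xi}_{2}=\xi_{3},\qquad
\dot{\xi}_{3}=\mu(\xi),  \label{chain}
\end{equation}
its derivative is negative definite and satisfies
\begin{equation}
\dot{V}\leq-\kappa(1+U)\sigma^{2}(z_{2})-\frac{\delta c_{1}}{4}z_{3}^{2}
-c_{2}\,g\,\sigma(g).  \label{decay}
\end{equation}
\end{lemma}

\begin{remark}
\rm\label{gains}
The hypothesis of \cite{MQMG} is $0<\delta\leq\min\{4/3,c_{1}\}$, where
positivity is left implicit. It gives $\kappa\geq(3-M)c_{1}$, and so it implies
(\ref{kappa}) whenever $M<3$. For the hard saturation it gives
$\kappa\geq 2c_{1}$, so (\ref{decay}) also contains the decay estimate of
\cite{MQMG}, which has $2c_{1}$ in place of $\kappa$.
\end{remark}

\begin{proof}
Write $\rho=1+U$ and $s=\sigma(z_{2})$. Integrating the lower bound on $|\sigma|$
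in (\ref{sector}) gives $S(r)\geq\sqrt{1+r^{2}}-1$. Hence
\begin{equation}
\rho\;\geq\;\sqrt{1+z_{2}^{2}}+\tfrac{1}{2}z_{3}^{2}
\;\geq\;\sqrt{1+z_{2}^{2}+z_{3}^{2}},  \label{key}
\end{equation}
where the second inequality is seen by squaring. Since
$4U+2U^{2}=2(\rho^{2}-1)$, it follows that
\[
V\geq\Bigl(2-\frac{\delta}{4}\Bigr)(z_{2}^{2}+z_{3}^{2})+\sqrt{1+z_{1}^{2}}-1.
\]
Now (\ref{kappa}) forces $\delta<8$, the linear map (\ref{z}) is invertible, and
$V(0)=0$. So the $C^{1}$ function $V$ is positive definite and radially
unbounded.

With $\alpha=-c_{2}\sigma(g)$, system (\ref{chain}) reads
\[
\dot{z}_{1}=\delta(z_{2}-s)+\frac{\delta}{c_{1}}\alpha,\qquad
\dot{z}_{2}=c_{1}(z_{3}-s)+\alpha,\qquad
\dot{z}_{3}=-c_{1}s+\alpha.
\]
Thus $\dot{\rho}=-c_{1}s^{2}+(z_{3}+s)\alpha$, and
\begin{equation}
\dot{V}=-4c_{1}\rho s^{2}
+\frac{\delta c_{1}}{2}\bigl(z_{2}s+sz_{3}-z_{3}^{2}\bigr)
+\delta\sigma(z_{1})(z_{2}-s)+g\alpha.  \label{Vdot}
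\end{equation}
By (\ref{sector}), $s$ and $z_{2}$ have the same sign and
$|s|\leq|z_{2}|\leq|s|\sqrt{1+z_{2}^{2}}$. The square root is at most $\rho$ by
(\ref{key}), and it is also at most $1+|z_{2}|$. Therefore
\begin{equation}
z_{2}s\leq\rho s^{2}\qquad\text{and}\qquad
|z_{2}-s|=|z_{2}|-|s|\leq z_{2}s\leq\rho s^{2}.  \label{absorb}
\end{equation}
Inserting (\ref{absorb}), $|\sigma(z_{1})|\leq M$, and
$sz_{3}\leq\frac{1}{2}(\rho s^{2}+z_{3}^{2})$ into (\ref{Vdot}) gives
(\ref{decay}). The three terms on the right of (\ref{decay}) are nonpositive. If
all of them vanish, then $z_{2}=z_{3}=g=0$, and (\ref{Ug}) gives $z_{1}=0$. Hence
$\dot{V}$ is negative definite.
\end{proof}

\section{Main Result\label{main}}

By Remark \ref{gains}, the main theorem of \cite{MQMG} (Theorem 4 in the arXiv
version) is the case of the next statement in which $\sigma$ is the hard
saturation and $\delta\leq\min\{4/3,c_{1}\}$.

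\begin{theorem}
\rm\label{thm}
Let $\beta_{0},\beta_{1}>0$, and let $\sigma,c_{1},c_{2},\delta,\mu,V$ be as in
Lemma \ref{lem}. Set
\begin{equation}
X_{3}=\beta_{0}x_{3}+\beta_{1}x_{3}|x_{3}|,\qquad
u(x)=\frac{\mu(x_{1},x_{2},X_{3})}{\beta_{0}+2\beta_{1}|x_{3}|}.  \label{u}
\end{equation}
Then $x=0$ is GAS for (\ref{amb}) under the feedback $u(x)$, and
$x\mapsto V(x_{1},x_{2},X_{3})$ is a CLF for (\ref{amb}) whose derivative under
this feedback is negative definite. Moreover,
\begin{equation}
|u(x)|\leq\frac{M(c_{1}+c_{2})}{\beta_{0}}\qquad
\text{for all }x\in{\mathbb R}^{3},  \label{amp}
\end{equation}
and the gains can be chosen to make this bound arbitrarily small.
\end{theorem}

\begin{proof}
The function $x_{3}\mapsto X_{3}$ has the continuous derivative
$\beta_{0}+2\beta_{1}|x_{3}|\geq\beta_{0}$. Hence
$x\mapsto\xi=(x_{1},x_{2},X_{3})$ is a $C^{1}$ diffeomorphism of
${\mathbb R}^{3}$ that fixes the origin and carries the closed loop to
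(\ref{chain}). The CLF assertion now follows from Lemma \ref{lem}. Since $u$ is
locally Lipschitz and $u(0)=0$, Lyapunov's theorem gives GAS. Finally,
(\ref{amp}) follows from $|\sigma|\leq M$. The gains $c_{1},c_{2}>0$ may be as
small as desired, because (\ref{kappa}) only requires
$\delta<16c_{1}/(3c_{1}+4M)$.
\end{proof}

\begin{remark}
\rm
By (\ref{amp}), the voltage limit holds whenever
$c_{1}+c_{2}\leq\beta_{0}v_{\max}/(MN)$. For the hard saturation, this is the
tuning rule of \cite{MQMG}.
\end{remark}

\begin{remark}
\rm\label{soft}
The soft saturation proposed in \cite{MQMG} is the odd function equal to $r$ on
$[0,1]$ and to $1+\pi^{-1}\arctan(\pi(r-1))$ for $r>1$. It lies between the hard
saturation and the identity, so it satisfies (\ref{sector}) with $M=3/2$. By
Remark \ref{gains}, the change in the bound on $\delta$ anticipated in
\cite{MQMG} is unnecessary. Further examples are $h(r)=r/\sqrt{1+r^{2}}$ and
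$\tanh r$, with $M=1$, and $\arctan r$, with $M=\pi/2$. Indeed, for $r\geq 0$,
\[
h(r)\leq h(\sinh r)=\tanh r\leq r,\qquad
h(r)=\sin(\arctan r)\leq\arctan r\leq r.
\]
\end{remark}

\begin{remark}
\rm
The differentiation of $V$, the use of Young's inequality on $sz_{3}$, and the
reduction (\ref{u}) are as in \cite{MQMG}. The difference lies in the remaining
estimates. The proof in \cite{MQMG} treats $|z_{2}|\leq 1$ and $|z_{2}|>1$
separately to show that the planar part of $V$ is positive, again to absorb
$z_{2}s$, and again to absorb $|z_{2}-s|$. Each time it uses the explicit form of
the hard saturation or of its primitive. Inequality (\ref{key}) and its
consequence (\ref{absorb}) replace all six cases, and they take us from the exact
derivative to the final decay estimate in one substitution. They also explain the
term $2U^{2}$ in $V$. Although $U$ grows only linearly in $z_{2}$, the square
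$\rho^{2}$ dominates $1+z_{2}^{2}+z_{3}^{2}$. Differentiating that square
produces a factor $\rho$, which offsets the saturation because
$\rho|s|\geq|z_{2}|$.
\end{remark}

\section{Numerical Example\label{example}}

Since the controller is unchanged, we refer to \cite{MQMG} for simulations and
only evaluate our constants, which concern the model (\ref{amb}). The gains used
there are $c_{1}=5465$, $c_{2}=5300$, and $\delta=4/3$. With the hard saturation,
(\ref{decay}) holds with $\kappa=3c_{1}-4/3\approx 16394$, compared with the
coefficient $2c_{1}=10930$ in \cite{MQMG}. For this $c_{1}$, condition
(\ref{kappa}) allows every positive $\delta<87440/16399\approx 5.33$, compared
with $\delta\leq 4/3$. By Remark \ref{soft}, the same values and the same
amplitude bound apply when $\sigma=\tanh$.

\section{Conclusion\label{concl}}

The stabilization theorem of \cite{MQMG} follows from one differentiation and the
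comparison of the saturation with $r/\sqrt{1+r^{2}}$. The argument never asks
whether the saturation is active. For positive bias and gains satisfying
(\ref{kappa}), it therefore applies to every locally Lipschitz saturation
satisfying (\ref{sector}), hard or soft.

\end{document}
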